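# Metrics for Markov Decision Processes with Uncountable Action Spaces and Discontinuous Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct bisimulation metrics for Markov decision processes (MDPs) with analytic state spaces and arbitrary Polish action spaces. The metrics are stable under perturbation and bound differences of optimal values. Their kernel is bisimulation whenever rewards and transition probabilities are of Baire class one in the action, with no continuity in the state. The same holds for semicontinuous rewards with weakly continuous transitions. Baire class one is the exact threshold: at class two, over every uncountable Polish action space, no construction can have these properties.

## 1 Introduction

Planning in a large Markov decision process (MDP) usually requires treating some states as interchangeable. Probabilistic bisimulation (Larsen & Skou, 1991), adapted to rewards by Givan et al. (2003), specifies when two states behave identically. An arbitrarily small change of the parameters can destroy this relation. That defect led to the behavioural metrics of Desharnais et al. (1999) and van Breugel and Worrell (2001), and to their counterparts for finite MDPs (Ferns et al., 2004).

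Ferns, Panangaden and Precup (2005; 2011) treated Polish state spaces. They obtained a metric that is the unique fixed point of a natural operator, has bisimulation as its kernel, is continuous in the MDP parameters, and bounds differences of optimal values. They assumed finitely many actions, continuous rewards and weakly continuous transitions, and their 2005 paper asks about measurable rewards.

For small action sets, continuity has since been removed. With finitely many actions it can be arranged by a change of topology (see Ferns & Precup, 2014; Ferns et al., 2014). The most general construction known to us is that of Luckhardt, Beohar and Kupke (2025), who obtain the metric and a logical characterization for analytic state spaces and countably many actions.

Uncountable action sets are harder, even for exact bisimulation. Fijalkow, Klin and Panangaden (2017) showed that its logical characterization can then fail, and restored it for transitions that are continuous in the action. Barthe et al. (2022) restored it under a Feller continuity condition. Control problems, however, often combine a continuum of actions with set-up costs, thresholds or goal sets. The standard models of dynamic programming therefore ask only for semicontinuous rewards (Schäl, 1975).

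In this paper we prove all four properties of the metric for uncountable action spaces and discontinuous data, and we locate the point at which they fail. Over a given Polish action space, they hold for all MDPs of Baire class $n$ in the action if and only if $n\le 1$ or the action space is countable. The earlier arguments do not extend directly: a countable dense set of actions no longer determines the MDP, and the metric need not be Borel measurable.

Sections 2 and 3 collect the tools. Section 4 contains the main theorem, and section 5 the value function bound. Section 6 shows by example that the hypotheses are sharp, and section 7 concludes. Two lemmas on functions of Baire class one are proved in the appendix.

## 2 Background

### 2.1 Markov Decision Processes

An MDP is a tuple $(S,A,P,r)$. The state space $S$ is an analytic subset of a Polish space, with Borel sigma algebra $\Sigma$, and the action space $A$ is Polish. The reward $r_s^a$ is bounded and jointly measurable in $(s,a)$. Each $P_s^a$ is a probability measure on $S$, and $P_s^a(X)$ is jointly measurable for each $X\in\Sigma$. We write $P(f)$ for an integral, $\|\cdot\|$ for the uniform norm, and $B=\sup_{s,t,a}|r_s^a-r_t^a|$.

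Continuous functions have *Baire class zero*, and pointwise limits of sequences of class $n$ functions have *class $n+1$*. Our main theorem requires **either one** of the following conditions.

**(I)** For each $s\in S$ and $X\in\Sigma$, the functions $a\mapsto r_s^a$ and $a\mapsto P_s^a(X)$ are of Baire class one.

**(II)** The reward is upper semicontinuous (usc) on $S\times A$, or lower semicontinuous (lsc) on $S\times A$, and $(s,a)\mapsto P_s^a$ is weakly continuous.

Condition (I) is automatic for countable $A$. Its transition requirement also holds for systems $s'=G(s,a)+\xi$ in $\mathbb R^k$, where the noise $\xi$ has a density and $G$ is measurable and of class one in $a$. Condition (II) covers, for example, continuous deterministic dynamics with a closed goal set.

For any bounded $f:S\to\mathbb R$, the *upper integral* is
$$\overline P(f)=\inf\{P(k): k\ge f,\ k \text{ bounded and measurable}\}.$$
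It is monotone, commutes with adding constants, and equals $P(f)$ for universally measurable $f$. For $\gamma\in(0,1)$, let $V^*$ be the unique bounded solution of
$$V^*(s)=\sup_{a\in A}\big(r_s^a+\gamma\overline{P_s^a}(V^*)\big).$$
By contraction, it is the uniform limit of the iterates $V_n$ started at $V_0=0$. When $S$ is Borel, this is the usual optimal value function, since the latter is universally measurable and solves the equation (Bertsekas & Shreve, 1978, chapter 9).

### 2.2 Bisimulation

For an equivalence relation $R$, let $\Sigma(R)$ consist of the measurable unions of $R$-classes. We call $R$ a *bisimulation relation* if $sRt$ implies $r_s^a=r_t^a$ and $P_s^a(X)=P_t^a(X)$ for all $a\in A$ and $X\in\Sigma(R)$. *Bisimulation*, written $\sim$, is the largest such relation. This is the definition of Ferns et al. (2005).

### 2.3 Metrics

Let $\mathcal B$ be the set of all bounded semimetrics on $S$, measurable or not. It is complete in the uniform norm. The *kernel* of $h\in\mathcal B$ is $Rel(h)=\{(s,t):h(s,t)=0\}$. We write $Lip(h)$ for the set of all functions with $|f(s)-f(t)|\le h(s,t)$ for all $s,t$.

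### 2.4 Measurability

We use the following facts; numbers refer to Kechris (1995). *Conull* means measurable and of measure one. The section of a set $E$ at $x$ is $E_x$, and for a function we write $q_x=q(x,\cdot)$.

**(F1)** Measurable images of analytic sets are analytic, and analytic sets are universally measurable (section 14, 21.10). Hence every probability measure on $S$ has a standard Borel conull set. There is a continuous surjection $p$ from a Polish space onto $S$, and a real function $g$ on $S$ is measurable if $g\circ p$ is (14.7).

**(F2)** (Jankov–von Neumann, 18.1.) Let $Z,\Theta$ be nonempty standard Borel spaces, $E\subseteq Z\times\Theta$ Borel, and $\mu$ a probability measure on $Z$. There are a conull $Y$ and a Borel map $\pi:Z\to\Theta$ with $\pi(x)\in E_x$ whenever $x\in Y$ and $E_x\neq\emptyset$.

**(F3)** (Arsenin–Kunugui, 18.18.) If $Z,\Theta$ are Polish and $E\subseteq Z\times\Theta$ is Borel with $\sigma$-compact sections, then its projection to $Z$ is Borel.

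**(F4)** (Section 24.) A real function on a Polish space is of class one if and only if preimages of open sets are $F_\sigma$. Such functions form a vector space closed under uniform limits. The restriction of one to a nonempty closed set has a point of continuity.

**(F5)** Let $Z$ be standard Borel and $q:Z\times A\to\mathbb R$ Borel, with every $q_z$ of class one. Then $q$ is of class one on $Z\times A$ for some Polish topology generating the sigma algebra of $Z$.

To see (F5), note that the preimage of each open rational interval is Borel with $F_\sigma$ sections. By Saint Raymond's theorem (35.45), it is a countable union of Borel sets with closed sections. The complement of each of these has the form $\bigcup_n Z_n\times U_n$, with $Z_n$ Borel and $U_n$ open (28.7). Choose a topology making all these $Z_n$ open (13.1, 13.3) and apply (F4).

We fix a countable base for each Polish space and call its nonempty members *basic*.

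**Lemma 2.1.** *Let $\mu$ be a probability measure on $S$, $\Theta$ a Polish space, and $E\subseteq S\times\Theta$ measurable. There are a conull $Y$ and a $\sigma$-compact $\Theta'\subseteq\Theta$ such that $E_x\cap\Theta'$ is dense in $E_x$ for all $x\in Y$, and $\{(x,\theta):x\in Y,\ \theta\in\operatorname{cl}E_x\}$ is measurable.*

*Proof.* By (F1) we may assume $S$ is standard Borel. For each basic $U$, apply (F2) to $E\cap(S\times U)$, obtaining $Y_U$ and $\pi_U$. The law of $\pi_U$ is carried by a $\sigma$-compact set $\Theta_U$. Take $\Theta'=\bigcup_U\Theta_U$ and $Y=\bigcap_U(Y_U\cap\pi_U^{-1}(\Theta_U))$.

For $x\in Y$, the set $E_x$ meets $U$ exactly when $\pi_U(x)\in E_x\cap U$. This gives density. It also gives measurability, since $\theta\in\operatorname{cl}E_x$ means that $E_x$ meets every basic $U$ containing $\theta$. □

## 3 Probability Metrics

We extend the Kantorovich distance to all $h\in\mathcal B$ by setting
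$$T(h)(P,Q)=\sup_{f\in Lip(h)}|\overline P(f)-\overline Q(f)|.$$
This is a semimetric, bounded by $\|h\|$ and monotone in $h$. Restricting the supremum to measurable $f$ gives the distance $T_K(h)$ used by Ferns et al. (2005).

**Lemma 3.1.** *Let $h,h'\in\mathcal B$.*

1. *$|T(h)(P,Q)-T(h')(P,Q)|\le\|h-h'\|$.*
2. *If $h$ is measurable, then $T(h)(P,Q)\le\lambda(h)$ for every coupling $\lambda$ of $P$ and $Q$.*

*Proof.* Let $f\in Lip(h)$ and $\epsilon=\|h-h'\|$. The function $f'(x)=\inf_y(f(y)+h'(x,y))$ lies in $Lip(h')$ and satisfies $f-\epsilon\le f'\le f$. So $\overline P(f)-\overline Q(f)\le\overline P(f')-\overline Q(f')+\epsilon$, and part 1 follows by symmetry.

For part 2, disintegrate $\lambda$ as $P(dx)\lambda_x(dy)$. If $k\ge f$ is bounded and measurable, then $x\mapsto\int(k(y)+h(x,y))\,\lambda_x(dy)$ is a measurable majorant of $f$. Thus $\overline P(f)\le Q(k)+\lambda(h)$. Take the infimum over $k$ and use symmetry. □

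For lsc $h$ on a Polish space, Kantorovich–Rubinstein duality states that $T_K(h)(P,Q)=\min_\lambda\lambda(h)$ (see Ferns et al., 2005, section 3). By part 2, $T(h)=T_K(h)$ in that case.

The next lemma combines the multiplicative class argument behind logical characterizations of bisimulation (Desharnais et al., 2002) with a standard property of upper integrals (van der Vaart & Wellner, 1996, section 1.2). States $x,y$ *agree on* a set of functions $C$ if $f(x)=f(y)$ for all $f\in C$.

**Lemma 3.2.** *Let $C$ be a countable set of bounded measurable functions, closed under products, with $P(f)=Q(f)$ for all $f\in C$. Let $Y$ be conull for $P$ and $Q$. If $g$ is bounded and $g(x)=g(y)$ whenever $x,y\in Y$ agree on $C$, then $\overline P(g)=\overline Q(g)$.*

*Proof.* The map $\phi=(f)_{f\in C}$ takes values in a compact product of intervals. The images of $P$ and $Q$ have the same moments, so by Stone–Weierstrass they are the same measure $\kappa$.

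Given a bounded measurable $k\ge g$, define $k'(z)=\inf\{k(x):x\in Y,\ \phi(x)=z\}$ on $\phi(Y)$. The sets $\{k'<b\}=\phi(Y\cap\{k<b\})$ are analytic, so $k'$ is $\kappa$-measurable. On $Y$ we have $g\le k'\circ\phi\le k$. Hence $\overline Q(g)\le\kappa(k')\le P(k)$. Take the infimum over $k$ and use symmetry. □

## 4 Bisimulation Metrics

**Theorem 4.1.** *Let $c\in(0,1)$, and define $F^c:\mathcal B\to\mathcal B$ by*
$$F^c(h)(s,t)=\sup_{a\in A}\big(|r_s^a-r_t^a|+c\,T(h)(P_s^a,P_t^a)\big).$$
*Then $F^c$ has a unique fixed point $d^c$, and $\|d^c-(F^c)^n(h)\|\le c^n\|d^c-h\|$ for every $h\in\mathcal B$. If (I) or (II) holds, then $Rel(d^c)$ is bisimulation.*

Under the assumptions of Ferns et al. (2005), their metric is a fixed point of $F^c$ by section 3, and so equals $d^c$.

The proof under (I) rests on two lemmas, proved in the appendix. The first replaces evaluation at countably many actions, which cannot distinguish class one functions, by countably many nonlinear measurements.

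**Lemma 4.2.** *Let $q:S\times A\to\mathbb R$ be bounded and measurable, with every $q_x$ of class one, and let $\mu$ be a probability measure on $S$. There are a countable set $C_q$ of bounded measurable functions and a conull set $Y_q$ such that:*

1. *$|g(x)-g(y)|\le\|q_x-q_y\|$ for all $g\in C_q$ and all $x,y\in S$;*
2. *if $x,y\in Y_q$ agree on $C_q$, then $q_x=q_y$.*

The second lets us avoid the exceptional null sets under all actions at once.

**Lemma 4.3.** *Assume (I), and let $s,t\in S$. There is a probability measure $\mu$ with atoms at $s$ and $t$ such that, for every conull $Y$, there is a conull $Y'$ with $P_x^a(Y)=1$ for all $x\in Y'$ and all $a\in A$.*

*Proof of theorem 4.1.* By lemma 3.1, $F^c$ is a $c$-contraction. Banach's theorem gives the first assertions. Write $d=d^c$.

*A reduction.* Call an equivalence relation $R$ *strong* if $xRy$ implies $r_x^a=r_y^a$ and $\overline{P_x^a}(g)=\overline{P_y^a}(g)$ for all $a$ and all bounded $R$-invariant $g$. A strong relation is a bisimulation relation. Moreover, if $h$ vanishes on $R$, then the members of $Lip(h)$ are $R$-invariant, so $F^c(h)$ vanishes on $R$. Iterating from $h=0$ shows that $d$ vanishes on $R$.

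Define $\hat d(x,y)=0$ if $x\sim y$, and $\hat d(x,y)=d(x,y)$ otherwise. Then $\hat d$ vanishes exactly on the union of $\sim$ and $Rel(d)$, while every strong relation lies in their intersection. So it suffices to fix $s,t$ with $\hat d(s,t)=0$ and find a strong relation containing $(s,t)$.

Call a bounded measurable $f$ a *test*, with constant $M>0$, if $|f(x)-f(y)|\le M\hat d(x,y)$ for all $x,y$. Products of tests are tests, and $s,t$ agree on all tests. Call $q:S\times\Theta\to\mathbb R$ *controlled* if the functions $q(\cdot,\theta)$ are tests with a common constant. The reward is controlled.

If $f$ is a test with constant $M$, then $Pf:(x,a)\mapsto P_x^a(f)$ is controlled with constant $M/c$. Indeed, $f$ is $\Sigma(\sim)$-measurable, so $P_x^a(f)=P_y^a(f)$ when $x\sim y$. For other pairs,
$$|P_x^a(f)-P_y^a(f)|\le M\,T(d)(P_x^a,P_y^a)\le (M/c)\,d(x,y).$$

*Case (I).* Take $\mu$ from lemma 4.3. For bounded measurable $f$, uniform approximation by simple functions shows that $Pf$ is of class one in the action. So lemma 4.2 applies to $r$ and to $Pf$. If $q$ is controlled, then $C_q$ consists of tests.

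Start with $C_r$ and the constant $1$. Repeatedly adjoin finite products and the sets $C_{Pf}$ for functions $f$ already obtained. The union of these stages is a countable set $C$ of tests, closed under products. Put $Y_0=Y_r\cap\bigcap_{f\in C}Y_{Pf}$. If $x,y\in Y_0$ agree on $C$, then
$$r_x^a=r_y^a\quad\text{and}\quad P_x^a(f)=P_y^a(f)\qquad(a\in A,\ f\in C).\tag{1}$$

By lemma 4.3, choose conull sets $Y_{n+1}\subseteq Y_n$ with $P_x^a(Y_n)=1$ for all $x\in Y_{n+1}$ and all $a$. Their intersection $Y$ contains the atoms $s,t$, and $P_x^a(Y)=1$ for all $x\in Y$ and all $a$. Let $xRy$ mean that $x=y$, or that $x,y$ lie in $Y$ and agree on $C$. Then $sRt$, and $R$ is strong by (1) and lemma 3.2.

*Case (II).* Replacing $r$ by $-r$ changes neither $d$ nor $\sim$, so assume $r$ is usc. A *family* is a bounded, nonnegative, usc, controlled function $q:S\times\Theta\to\mathbb R$, for some Polish $\Theta$. The following operations produce families from families.

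- The product $q(x,\theta)q'(x,\theta')$, with parameter $(\theta,\theta')$.
- The integral $P_x^a(q(\cdot,\theta))$, with parameter $(a,\theta)$. It is controlled by the argument above. It is usc by the portmanteau theorem, since $P_x^a\otimes\delta_\theta$ is weakly continuous in $(x,a,\theta)$.
- The maximum $q^+(x,K)=\max_{\theta\in K}q(x,\theta)$, with parameter in the Polish space of nonempty compact subsets of $\Theta$. It is controlled with the same constant. It is usc because, when $K_n\to K$, any sequence $\theta_n\in K_n$ has a subsequence converging to a point of $K$.

The last operation is borrowed from the theory of random closed sets (Matheron, 1975). Let $\mathcal G$ be the countable set of families generated from $r+\|r\|$, and let $D$ consist of all $q(\cdot,\theta)$ with $q\in\mathcal G$. Let $R$ be agreement on $D$, so that $sRt$.

To show that $R$ is strong, fix $xRy$ and $a$, and put $P=P_x^a$, $Q=P_y^a$. The rewards at $x$ and $y$ coincide. The set $D$ is closed under products, and $P(f)=Q(f)$ for all $f\in D$.

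For each $q\in\mathcal G$ and rational $b$, apply lemma 2.1 to $\{q>b\}$ and the measure $(P+Q)/2$. Write the resulting $\sigma$-compact set as a union of compact sets $K_n$. Collect the functions $q^+(\cdot,K_n\cap\operatorname{cl}U)$ for all $n$ and all basic $U$ meeting $K_n$. Let $C\subseteq D$ be the countable set of finite products of all functions so collected. Let $Y$ be the intersection of the resulting conull sets.

Suppose $u,v\in Y$ are not $R$-related, say $q(u,\theta)>b>q(v,\theta)$. Choose a basic $U\ni\theta$ with $q(v,\cdot)<b$ on $\operatorname{cl}U$. By density, $q(u,\cdot)>b$ at some point of some $K_n\cap U$. Therefore
$$q^+(u,K_n\cap\operatorname{cl}U)>b>q^+(v,K_n\cap\operatorname{cl}U).$$
So points of $Y$ that agree on $C$ are $R$-related. Lemma 3.2 gives $\overline P(g)=\overline Q(g)$ for all bounded $R$-invariant $g$, as required. □

The statement about the kernel does not depend on our use of upper integrals. With $T_K$ in place of $T$, the operator is monotone on the complete lattice of semimetrics bounded by $B/(1-c)$. It has a least fixed point $d^\circ$, and $d^\circ\le d^c$ because $d^c$ is a prefixed point. So $d^\circ$ vanishes on strong relations. Since tests are measurable, the same proof shows that $Rel(d^\circ)$ is bisimulation under (I) or (II).

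The stability estimate of Ferns et al. (2005) carries over with the same constants. Let $d_{TV}(P,Q)=\sup_{X\in\Sigma}|P(X)-Q(X)|$.

**Proposition 4.4.** *Let $d_1,d_2$ be the fixed points for parameters $(r_1,P_1)$ and $(r_2,P_2)$, and let $B=\max(B_1,B_2)$. Then, without assuming (I) or (II),*
$$\|d_1-d_2\|\le\frac{2}{1-c}\|r_1-r_2\|+\frac{2Bc}{(1-c)^2}\sup_{s,a}d_{TV}(P_{1,s}^a,P_{2,s}^a).$$

*Proof.* The fixed point equation gives $\|d_2\|\le B/(1-c)$. Majorants of $f\in Lip(d_2)$ can be truncated at $\sup f$, so $|\overline P(f)-\overline Q(f)|\le\|d_2\|\,d_{TV}(P,Q)$. Hence
$$\|F_1^c(d_2)-F_2^c(d_2)\|\le2\|r_1-r_2\|+2c\|d_2\|\sup_{s,a}d_{TV}(P_{1,s}^a,P_{2,s}^a).$$
By contraction, the left side is at least $(1-c)\|d_1-d_2\|$. □

The metric need not be Borel (section 6). It is Borel, with optimal couplings, in the setwise continuous models of dynamic programming.

**Proposition 4.5.** *Suppose $A$ is $\sigma$-compact, $r$ is usc in the action, and $P_s^a(X)$ is continuous in $a$ for all $s$ and $X$. Then $d^c$ is measurable, and*
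$$T(d^c)(P,Q)=T_K(d^c)(P,Q)=\min_\lambda\lambda(d^c),$$
*where $\lambda$ ranges over couplings of $P$ and $Q$.*

*Proof.* Call $h\in\mathcal B$ *countably generated* if $h(x,y)=\sup_j|f_j(x)-f_j(y)|$ for a sequence of measurable $f_j$. For such $h$, let $\phi=(f_j)$ map $S$ into the compact space $\Omega=\prod_j[\inf f_j,\sup f_j]$, and put $h_n(z,z')=\max_{j\le n}|z_j-z'_j|$.

The couplings of the images of $P$ and $Q$ form a weakly compact set. On it the functions $\lambda\mapsto\lambda(h_n)$ are continuous and increase with $n$, so $\min_\lambda\sup_n\lambda(h_n)=\sup_n\min_\lambda\lambda(h_n)$. A minimizer lifts to a coupling of $P,Q$ by disintegration over $\phi$.

Choose a countable uniformly dense subset of each $Lip(h_n)$, closed under negation. Composing these functions with $\phi$ gives a countable set $D\subseteq Lip(h)$ of measurable functions, independent of $P,Q$. Duality on $\Omega$ and lemma 3.1 yield
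$$T(h)(P,Q)=T_K(h)(P,Q)=\sup_{f\in D}|P(f)-Q(f)|=\min_\lambda\lambda(h).$$

It follows that $F^c(h)(x,y)=\sup_{f\in D}\|q^f_x-q^f_y\|$, where $q^f=r+cPf$ is usc in the action. Bounded usc functions satisfy $\|u-v\|=\sup_U|\sup_Uu-\sup_Uv|$, with $U$ basic. Each $x\mapsto\sup_Uq_x^f$ is measurable by (F3) and (F1), since the sets $U\cap\{q^f_x>b\}$ are $\sigma$-compact. So $F^c(h)$ is countably generated, and hence so is $d^c=\sup_n(F^c)^n(0)$. □

## 5 Value Function Bounds

**Theorem 5.1.** *If $\gamma\le c$, then $|V^*(s)-V^*(t)|\le d^c(s,t)$. In particular, under (I) or (II), bisimilar states have equal optimal values.*

*Proof.* If $V_n\in Lip(d^c)$, then
$$|V_{n+1}(s)-V_{n+1}(t)|\le\sup_a\big(|r_s^a-r_t^a|+\gamma\,T(d^c)(P_s^a,P_t^a)\big)\le d^c(s,t).$$
Induct from $V_0=0$, pass to the limit, and apply theorem 4.1. □

## 6 Illustration

The following examples do not refer to any particular metric.

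**Theorem 6.1.** *Let $A$ be any uncountable Polish space. Each of the following occurs with compact $S$, transitions independent of the action, and rewards of Baire class two in the action.*

1. *There are states $s\sim t$ with $V^*(s)-V^*(t)=\gamma$.*
2. *There are rewards $r_N$ converging uniformly to $r_\infty$, and states $s_0,s_1$ that are bisimilar for every finite $N$ but not for $N=\infty$.*

*Moreover, when $A$ is the Cantor space, the second phenomenon also occurs with compact $S$, weakly continuous transitions, and rewards that are differences of two bounded usc functions on $S\times A$.*

By the first phenomenon, no semimetric vanishing on $\sim$ can bound optimal values. By the second, no choice of semimetrics with kernel $\sim$ can be continuous in the reward. Thus neither (I) nor (II) admits the stated weakening.

*Proof.* Let $K=\{0,1\}^{\mathbb N}$, with addition modulo 2, unit vectors $e_0,e_1,\dots$, and fair coin measure $\mu$. Embed $K$ as a closed subset of $A$. Unspecified rewards are zero.

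*Part 1.* List the clopen subsets of $K$ as $U_j$, each infinitely often. An element $z$ of $Z=\{0,1\}^{\mathbb N\times\mathbb N}$ codes the $G_\delta$ set
$$\Gamma_z=\bigcap_i\bigcup\{U_j:z(i,j)=1\}.$$
Every $G_\delta$ set $G\subseteq K\times K$ has the form $\bigcap_i\bigcup_jW_{ij}\times U_j$ with $W_{ij}$ clopen. So there is a continuous $z_G:K\to Z$ with $\Gamma_{z_G(y)}=G_y$. Let $\zeta$ be this map for the diagonal, so that $\Gamma_{\zeta(x)}=\{x\}$.

Let $S=Z\sqcup\{s\}$, and let $t\in Z$ code the empty set. A state $z\in Z$ earns $1$ if $a\in\Gamma_z$, and moves to $t$. Indicators of $G_\delta$ sets are of class two. The state $s$ moves to $\zeta(x)$, with $x$ drawn from $\mu$. Then $V^*(t)=0$ and $V^*(s)=\gamma$.

Let $R$ be equality of reward functions, so that $sRt$. To prove that $R$ is a bisimulation relation, it suffices to show that $\zeta^{-1}(X)$ is countable whenever $X\in\Sigma(R)$ and $t\notin X$. The argument is a variant of Becker's inseparability of trees with no branch from trees with exactly one (see Kechris, 1995, section 35).

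Suppose $\zeta^{-1}(X)$ is uncountable. Then it contains a copy of $\mathbb N^{\mathbb N}$, which is $G_\delta$ in $K$. Every Borel $W\subseteq K$ is the image of a closed subset $J$ of this copy under a continuous injection $\psi$ (Kechris, 1995, 13.7). The set $G=\{(\psi(x),x):x\in J\}$ is $G_\delta$. Its section at $y$ is a singleton in $\zeta^{-1}(X)$ if $y\in W$, and is empty otherwise. Hence $W=z_G^{-1}(X)$. All Borel subsets of $K$ would then be continuous preimages of one Borel set, contradicting the strictness of the Borel hierarchy (Kechris, 1995, 22.4).

*Part 2.* For $n\ge1$, let $G_n$ be the group of finitely supported vectors with an even number of ones and support in $\{0\}\cup\{n,n+1,\dots\}$. These groups decrease to $\{0\}$. For $1\le N\le\infty$, put
$$w_N=\sum_{n=1}^N2^{-n}\mathbb I_{G_n}.$$
For finite $N$, the function $w_N$ is invariant under translation by $G_N$. On the other hand, $w_\infty(g)=1$ exactly when $g=0$.

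Let $S=K\sqcup\{s_0,s_1,\bot\}$. From $s_i$ the next state has law $\mu(\cdot\mid x_0=i)$. All other states move to $\bot$. For $x,a\in K$, put $r_N(x,a)=w_N(a+x)$. Each section has countable support and so is of class two, and $\|r_N-r_\infty\|\le2^{-N}$.

For finite $N$, translation by $e_0+e_N\in G_N$ exchanges the transition laws of $s_0$ and $s_1$. So the cosets of $G_N$, together with $\{s_0,s_1\}$ and $\{\bot\}$, are the classes of a bisimulation relation $R_N$.

For $N=\infty$, the only state earning $1$ under action $x\in K$ is $x$ itself. Hence $\{x\in K:x_0=0\}\in\Sigma(\sim)$, and $s_0\not\sim s_1$.

*The weakly continuous variant.* Take $A=K$, and add states $(g,u)\in K\times K$ that move to $\bot$. Action $a$ now takes $x\in K$ to $(a+x,u)$, with $u$ drawn from $\mu$. This kernel is weakly continuous. Enumerate $G_1$ without repetition as $g_1,g_2,\dots$, and put $\tau(g_k)=e_k$, with $\tau=0$ off $G_1$. The only rewards are
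$$r_N((g,u),a)=w_N(g)\,\mathbb I\{a=u+\tau(g)\}.$$

They vanish on the closed set $\Delta=\{((g,u),a):a=u\}$. The compact sets $\{((g_k,u),u+e_k):u\in K\}$ accumulate only on $\Delta$ as $k\to\infty$. So both $r_N+\mathbb I_\Delta$ and $\mathbb I_\Delta$ are usc.

If $w_N(g)=w_N(g')$, then $(g,u)$ and $(g',u+\tau(g)+\tau(g'))$ have the same reward function. By translation invariance of $\mu$, extending $R_N$ by equality of reward functions on $K\times K$ gives a bisimulation relation for finite $N$.

For $N=\infty$, the states that can earn $1$ form the set $\{0\}\times K$, which therefore lies in $\Sigma(\sim)$. The only state that enters it under action $x$ is $x$. As before, $s_0\not\sim s_1$. □

Our last example satisfies (I) and has a non-Borel metric. Choose a $G_\delta$ set $G\subseteq K\times K$ for which $\{z:G_z\ne\emptyset\}$ is not Borel, and write its complement as a union of closed sets $J_n$. Let $A=K\times\mathbb N$. For $z\in K$ and $i\in\{0,1\}$, the state $(z,i)$ moves to $(z,x,i)$, with $x$ drawn from $\mu$, and then to a common sink. Under action $(b,n)$, the state $(z,x,0)$ earns $\mathbb I_{J_n}(z,b+x)$ and the state $(z,y,1)$ earns $-\mathbb I\{b=y\}$. Other rewards are zero.

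The distance from $(z,x,0)$ to $(z,y,1)$ is $1$ if $x+y\in G_z$, and $2$ otherwise. If $g\in G_z$, translation by $g$ shows that $d^c((z,0),(z,1))\le c$. If $G_z=\emptyset$, taking $f$ to be the distance to $\{z\}\times K\times\{1\}$ shows that $d^c((z,0),(z,1))\ge2c$. Hence $d^c$ is not Borel.

## 7 Conclusion

A stable metric that has bisimulation as its kernel and bounds optimal values exists over every Polish action space, provided the data are of Baire class one in the action. It also exists for semicontinuous rewards with weakly continuous transitions. Neither result survives the next natural weakening of its hypothesis, to class two or to differences of semicontinuous rewards.

We have not addressed computation. When the discontinuities of the reward move with the state, uncountably many states can be at a fixed positive distance from one another, and a finite partition into blocks of small diameter need not exist. Metrics that also match nearby actions may be better suited to aggregating such systems.

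## Appendix

*Proof of lemma 4.2.* We use the transfinite derivative behind the separation rank of Bourgain (1980) and Kechris and Louveau (1990), and turn it into Lipschitz functionals by varying its width.

*Step 1: derivatives.* Let $u$ be a real function on a Polish space, $m$ rational and $w>0$. Suppressing $m$ in the notation, let $D_w^0(u)$ be the whole space, and put
$$L_w^\xi(u)=\operatorname{cl}\big(D_w^\xi(u)\cap\{u<m-w\}\big),\qquad H_w^\xi(u)=\operatorname{cl}\big(D_w^\xi(u)\cap\{u>m+w\}\big),$$
$$D_w^{\xi+1}(u)=L_w^\xi(u)\cap H_w^\xi(u).$$
Take intersections at limit ordinals. Induction on $\xi$ shows that, whenever $0<w'\le w-\|u-v\|$,
$$D_w^\xi(u)\subseteq D_{w'}^\xi(v),\qquad L_w^\xi(u)\subseteq L_{w'}^\xi(v),\qquad H_w^\xi(u)\subseteq H_{w'}^\xi(v).\tag{2}$$
In particular, the sets shrink as $w$ grows. They also shrink when $u$ is restricted to a closed subspace.

A continuity point of the restriction of $u$ to $D_w^\xi(u)$ cannot lie in $D_w^{\xi+1}(u)$. So for class one $u$, these closed sets decrease strictly until they are empty, by (F4). By second countability, this happens at a countable stage.

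Let $p:Z\to S$ be as in (F1). By (F5), the function $q(p(z),a)$ is of class one on $Z\times A$ for a suitable Polish topology. Apply the preceding paragraph to it for all rational $m,w$, and restrict to the subspaces $\{z\}\times A$. We obtain a countable ordinal $\eta$ with
$$D_w^\eta(q_x)=\emptyset\qquad\text{for all }x\in S,\ m\in\mathbb Q,\ w>0.\tag{3}$$

*Step 2: compact $A$.* Here we can take $Y_q=S$. For rational $m$, $\xi<\eta$ and basic $U$, define
$$\Phi(u)=\sup\{w>0:U\cap L_w^\xi(u)\ne\emptyset\},$$
with $\sup\emptyset=0$. Define a second functional with $H$ in place of $L$. These functionals are bounded by $|m|+\|u\|$, and (2) gives $|\Phi(u)-\Phi(v)|\le\|u-v\|$. Let $C_q$ consist of all the functions $x\mapsto\Phi(q_x)$.

For measurability, we show by induction that $E^\xi=\{(z,a):a\in D_w^\xi(q_{p(z)})\}$ is Borel. The initial and limit stages are immediate. If $E^\xi$ is Borel, then
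$$\{(z,a)\in E^\xi:a\in U,\ q(p(z),a)<m-w\}$$
is Borel with $F_\sigma$, hence $\sigma$-compact, sections. By (F3), its projection $\{z:U\cap L_w^\xi(q_{p(z)})\ne\emptyset\}$ is Borel. The same holds for $H$. Membership in a closed set is decided by the basic sets that it meets, so $E^{\xi+1}$ is Borel. The supremum defining $\Phi$ can be taken over rational $w$. Thus $z\mapsto\Phi(q_{p(z)})$ is Borel, and the members of $C_q$ are measurable by (F1).

Now suppose all the functionals agree on $u=q_x$ and $v=q_y$. If $w'<w$, every basic set meeting $L_w^\xi(u)$ meets the closed set $L_{w'}^\xi(v)$. Arguing likewise for $H$, we get
$$L_w^\xi(u)\subseteq L_{w'}^\xi(v),\qquad H_w^\xi(v)\subseteq H_{w'}^\xi(u)\qquad(\xi<\eta,\ 0<w'<w).\tag{4}$$

Suppose $u(a)<v(a)$ for some $a$. Choose rational $m$ and $w_0>0$ with $u(a)<m-w_0$ and $v(a)>m+w_0$. We claim that $a\in D_w^\xi(u)\cap D_w^\xi(v)$ for all $\xi\le\eta$ and $0<w<w_0$.

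Only successor stages need an argument. Given $w'<w_0$, choose $w\in(w',w_0)$. By induction, $a\in L_w^\xi(u)\cap H_w^\xi(v)$. By (4) and monotonicity, $a$ lies in $L_{w'}^\xi$ and $H_{w'}^\xi$ for both $u$ and $v$. This proves the claim, which contradicts (3). By symmetry, $u=v$.

*Step 3: general $A$.* Fix rational $m$ and $w>0$. By induction on $\xi<\eta$, the set $\{(x,a):a\in D_w^\xi(q_x)\}$ is measurable once $x$ is restricted to a suitable conull set. At a successor stage, apply lemma 2.1 to its intersections with $\{q<m-w\}$ and $\{q>m+w\}$. At a limit stage, intersect countably many conull sets.

Over all $m,w,\xi$, this uses lemma 2.1 countably often. Let $Y_q$ be the intersection of the resulting conull sets, and $A'$ the union of the resulting $\sigma$-compact sets. For $x\in Y_q$, $\xi<\eta$ and rational $m,w$,
$$L_w^\xi(q_x)=\operatorname{cl}\big(A'\cap D_w^\xi(q_x)\cap\{q_x<m-w\}\big),\tag{5}$$
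and similarly for $H$.

Let $x,y\in Y_q$ satisfy $q_x=q_y$ on $A'$. By (5) and induction, the two functions have the same sets $D$, $L$ and $H$ for all rational $m,w$. If $q_x(a)<m-w$ and $q_y(a)>m+w$, then $a\in D_w^\xi$ implies $a\in L_w^\xi(q_x)\cap H_w^\xi(q_y)=D_w^{\xi+1}$. So $a$ survives to stage $\eta$, contradicting (3). By symmetry, $q_x=q_y$ on all of $A$.

Finally, write $A'$ as a union of compact sets $K_n$. Let $C_q$ be the union of the sets given by step 2 for the restrictions of $q$ to $S\times K_n$. □

*Proof of lemma 4.3.*

*Step 1: domination.* Let $(\nu_\pi)_{\pi\in\Pi}$ be probability measures indexed by a Polish space, with $\pi\mapsto\nu_\pi(X)$ of class one for every $X\in\Sigma$. We claim that some countable subfamily has the same common null sets as the whole family.

Otherwise, we can recursively choose $\pi_\alpha$ and $X_\alpha$ for $\alpha<\omega_1$ with
$$\nu_{\pi_\alpha}(X_\alpha)>0,\qquad\nu_{\pi_\beta}(X_\alpha)=0\quad(\beta<\alpha).$$
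The $\pi_\alpha$ are distinct. For some $\epsilon>0$, the set $I=\{\alpha:\nu_{\pi_\alpha}(X_\alpha)>\epsilon\}$ is uncountable. After discarding countably many indices, every nonempty relatively open subset of $W=\{\pi_\alpha:\alpha\in I\}$ is uncountable.

Choose a countable $I_0\subseteq I$ indexing a dense subset of $W$. Then choose a countable $I_1\subseteq I$, entirely above $\sup I_0$, that also indexes a dense subset. Put $X=\bigcup_{\alpha\in I_1}X_\alpha$. The function $\nu_\pi(X)$ vanishes on the first dense subset and exceeds $\epsilon$ on the second. Its restriction to $\operatorname{cl}W$ has no continuity point, contradicting (F4).

*Step 2: policies as indices.* Let $\nu$ be a probability measure on $S$, with standard Borel conull set $S_0$. Let $\Pi$ be the space of measurable maps $S_0\to A$, modulo $\nu$-null sets. It is Polish under convergence in measure. Put
$$\nu_\pi(X)=\int P_x^{\pi(x)}(X)\,\nu(dx).$$

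Fix $X$. By (F5), $P_x^a(X)$ is a pointwise limit on $S_0\times A$ of measurable functions $q_n$, with values in $[0,1]$, that are continuous in $a$. Each map $\pi\mapsto\int q_n(x,\pi(x))\,\nu(dx)$ is continuous, by bounded convergence along almost everywhere convergent subsequences. So $\pi\mapsto\nu_\pi(X)$ is of class one. By step 1, some countable convex combination $\nu'$ of the $\nu_\pi$ dominates them all.

Suppose $\nu'(X)=0$. Apply (F2) to $\{(x,a)\in S_0\times A:P_x^a(X)>0\}$, obtaining a map $\pi$. Since $\nu_\pi(X)=0$, we have $P_x^{\pi(x)}(X)=0$ almost everywhere. Hence there is a $\nu$-conull set on which $P_x^a(X)=0$ for every $a$.

*Step 3: iteration.* Put $\mu_0=(\delta_s+\delta_t)/2$, $\mu_{n+1}=\mu_n'$ and $\mu=\sum_{n\ge0}2^{-n-1}\mu_n$. If $Y$ is $\mu$-conull, step 2 gives, for each $n$, a $\mu_n$-conull set on which $P_x^a(Y)=1$ for all $a$. Their union is the required $Y'$. □

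## References

Barthe, G., Crubillé, R., Dal Lago, U., & Gavazzo, F. (2022). On Feller continuity and full abstraction. arXiv:2207.10590.

Bertsekas, D. P., & Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. Academic Press.

Bourgain, J. (1980). On convergent sequences of continuous functions. *Bull. Soc. Math. Belg.*, 32.

Desharnais, J., Edalat, A., & Panangaden, P. (2002). Bisimulation for labelled Markov processes. *Information and Computation*, 179.

Desharnais, J., Gupta, V., Jagadeesan, R., & Panangaden, P. (1999). Metrics for labeled Markov systems. *CONCUR*.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*.

Ferns, N., Panangaden, P., & Precup, D. (2005). Metrics for Markov decision processes with infinite state spaces. *UAI*. arXiv:1207.1386.

Ferns, N., Panangaden, P., & Precup, D. (2011). Bisimulation metrics for continuous Markov decision processes. *SIAM Journal on Computing*, 40.

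Ferns, N., & Precup, D. (2014). Bisimulation metrics are optimal value functions. *UAI*.

Ferns, N., Precup, D., & Knight, S. (2014). Bisimulation for Markov decision processes through families of functional expressions. In *Horizons of the Mind*. Springer.

Fijalkow, N., Klin, B., & Panangaden, P. (2017). Expressiveness of probabilistic modal logics, revisited. *ICALP*.

Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Kechris, A. S., & Louveau, A. (1990). A classification of Baire class 1 functions. *Transactions of the AMS*, 318.

Larsen, K. G., & Skou, A. (1991). Bisimulation through probabilistic testing. *Information and Computation*, 94.

Luckhardt, D., Beohar, H., & Kupke, C. (2025). Expressivity of bisimulation pseudometrics over analytic state spaces. arXiv:2505.23635.

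Matheron, G. (1975). *Random Sets and Integral Geometry*. Wiley.

Schäl, M. (1975). Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 32.

van Breugel, F., & Worrell, J. (2001). Towards quantitative verification of probabilistic transition systems. *ICALP*.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
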